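# Geometric ergodicity of slice samplers with many auxiliary variables

Claude

*Autonomous unpublished manuscript*

We study the slice sampler which gives each factor of the target density its own auxiliary variable. For factors given by closed-form expressions, we prove that it is geometrically ergodic if and only if every factor has a finite moment of some positive order and of some negative order. No convexity, unimodality or boundedness is assumed. For arbitrary factors, we show that geometric ergodicity is equivalent to a Poincaré inequality for the auxiliary variables. For log-concave factors it always holds, and we bound the convergence rate from both sides.

## 1. Introduction.

This paper concerns the *product slice sampler* for a density $\pi=f_0f_1\cdots f_k$ on $\mathbf R^d$. The algorithm draws a uniform height beneath each of $f_1,\dots,f_k$, and then samples from $f_0$ restricted to the set where every factor exceeds its height. It is due to Edwards and Sokal (1988), and was developed as a general method for Bayesian computation by Damien, Wakefield and Walker (1999).

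Roberts and Rosenthal (1999) showed that for $k=1$ the algorithm is geometrically ergodic under very weak conditions. For $k\ge2$ they covered two cases: bounded factors which decrease together in the tails (their Theorem 14), and two oppositely monotone factors on the line (their Theorem 16). They suspected that their conditions were far from necessary, and asked how several auxiliary variables act in combination.

Mira and Tierney (2002) proved uniform ergodicity when $f_0$ is integrable and the other factors are bounded. Neal (2003) argued informally, for a normal mean, that one auxiliary variable for each of $n$ observations makes the convergence time of order $n$. Later spectral theory has concentrated on $k=1$; see Natarovskii, Rudolf and Sprungk (2021), Rudolf and Schär (2024), and Power *et al.* (2024). We know of no published characterisation of geometric ergodicity for $k\ge2$.

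Section 2 sets up the algorithm. In Section 3 we show that, for arbitrary measurable factors, its relaxation time is comparable to the Poincaré constant of the logarithms of the heights (Theorem 3). It follows that geometric ergodicity requires, for $X\sim\pi$,
$$\mathbf E\big[f_i(X)^{\epsilon}+f_i(X)^{-\epsilon}\big]<\infty,\qquad 1\le i\le k,\qquad\text{for some }\epsilon>0. \tag{1.1}$$

Section 4 contains our main result (Theorem 7): *for tame factors, (1.1) is also sufficient.* The tame functions include all those built from arithmetic operations, exponentials, logarithms and finitely many case distinctions, and all their marginals. The target may be multimodal, heavy-tailed or unbounded, and $d$ and $k$ are arbitrary. Since (1.1) treats one factor at a time, auxiliary variables which are harmless separately are harmless together. By contrast, random walk Metropolis is not geometrically ergodic even for $\exp(-x^2-x^2y^2-y^2)$ (Roberts and Tweedie, 1996).

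The auxiliary variables do combine to affect the rate. In Section 5 we prove that for all log-concave factors, tame or not, the relaxation time $\tau$ satisfies
$$\Big(\frac{H}{30\min(k,d)}\Big)^2\ \le\ \tau\ \le\ 1250\,(H+4)^2 .$$
Here $H<\infty$ is the sum of the mean absolute differences of the variables $\log f_i(X)$ (Theorem 13). In particular this proves Neal's prediction. A technical lemma on tame integrals is proved in the appendix.

## 2. Product slice samplers: definitions and preliminaries.

Let $f_0,\dots,f_k:\mathbf R^d\to[0,\infty)$ be measurable, with $f_0$ scaled so that $\pi=\prod_i f_i$ is the density of a probability measure $\nu_\pi$. On $\mathcal X=\{\pi>0\}$ put $U_i=-\log f_i$ and $U=(U_1,\dots,U_k)$. For $t\in\mathbf R^k$ write $\sigma(t)=t_1+\dots+t_k$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. Define
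$$L(t)=\{x\in\mathcal X;\ U(x)\le t\},\qquad Q(t)=\int_{L(t)}f_0(x)\,dx\ \le\ e^{\sigma(t)} .$$

We record each height by its negative logarithm. Given $X_n$, the sampler sets $T_{n+1}=U(X_n)+Z$, where $Z$ has independent $\mathbf{Exp}(1)$ coordinates. It then draws $X_{n+1}$ from the density proportional to $f_0\mathbf 1_{L(T_{n+1})}$. Let $P$ be the transition kernel of $\{X_n\}$.

At stationarity $(X,T)$ has density $f_0(x)e^{-\sigma(t)}\mathbf 1\{U(x)\le t\}$. Thus $T$ has density $q(t)=e^{-\sigma(t)}Q(t)$. Since $Q$ is non-decreasing,
$$q(t+s)\ \ge\ e^{-\sigma(s)}q(t),\qquad s\ge0. \tag{2.1}$$

The kernel $P$ is reversible and positive semidefinite, with Dirichlet form $\mathcal E(g)=\mathbf E\,\mathrm{Var}(g(X)\mid T)$. Its *relaxation time*, the reciprocal of its spectral gap, is
$$\tau=\sup_g\ \mathrm{Var}\,g(X)\big/\mathcal E(g)\ \in[1,\infty],$$
where it suffices to consider bounded non-constant $g$. We call $P$ *geometrically ergodic* if $\|P^n(x,\cdot)-\nu_\pi\|\le M(x)r^n$ in total variation, with $r<1$ and $M<\infty$ $\nu_\pi$-almost everywhere. This is equivalent to $\tau<\infty$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

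Moreover $1-1/\tau$ is the squared maximal correlation of $X$ and $T$ (Liu, Wong and Kong, 1994). By symmetry, therefore,
$$\mathrm{Var}\,\psi(T)\ \le\ \tau\,\mathbf E\,\mathrm{Var}(\psi(T)\mid X),\qquad \psi\in L^2(q). \tag{2.2}$$

Given a bounded function $g$, let $\phi(t)=\mathbf E(g(X)\mid T=t)$, with $\phi(t)=0$ if $Q(t)=0$. Put
$$V(t)=\min_c\int_{L(t)}(g-c)^2f_0=\int_{L(t)}(g-\phi(t))^2f_0 .$$
Then
$$\mathcal E(g)=\int e^{-\sigma(t)}V(t)\,dt,\qquad \mathrm{Var}\,g(X)=\mathcal E(g)+\mathrm{Var}\,\phi(T). \tag{2.3}$$

For $k\ge2$ the chain need not be stochastically monotone. The slices are still nested, however, and the following consequence will serve instead.

**Lemma 1.** *If $t\le t'$, then $V(t)+Q(t)\big(\phi(t')-\phi(t)\big)^2\le V(t')$.*

**Proof.** The left side equals $\int_{L(t)}(g-\phi(t'))^2f_0$, and $L(t)\subseteq L(t')$. ∎

**Proposition 2.** *If $C^{-1}f_i\le\tilde f_i\le Cf_i$ for $0\le i\le k$, then the relaxation times of the two samplers satisfy $\tilde\tau\le C^{2k+2}\tau$.*

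**Proof.** The ratio of $\min_c\int(g-c)^2\pi$ to $\int e^{-\sigma}V$ is unchanged when $f_0$ is rescaled, so we may ignore normalising constants. We have $\tilde\pi\le C^{k+1}\pi$. Also $L(t)\subseteq\tilde L(t+\log C)$, so $V(t)\le C\,\tilde V(t+\log C)$. Hence $\int e^{-\sigma}V\le C^{k+1}\int e^{-\sigma}\tilde V$. ∎

## 3. A characterisation for arbitrary factors.

Roberts and Rosenthal (1999) remarked that the convergence of the sampler is governed by the $k$-dimensional function $Q$. We now identify the relevant property of $Q$. Let $\kappa$ be the *Poincaré constant* of $q$, that is, the least constant such that
$$\mathrm{Var}\,\psi(T)\le\kappa\,\mathbf E|\nabla\psi(T)|^2$$
for all bounded Lipschitz $\psi$. Truncations of $\psi(t)=t_1$ show that $\kappa\ge\mathrm{Var}\,T_1\ge1$.

We use two standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 4). A product of $\mathbf{Exp}(1)$ laws has Poincaré constant 4. Under any law with finite Poincaré constant, every Lipschitz function has a moment generating function which is finite near zero.

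**Theorem 3.** *For arbitrary measurable factors,*
$$\kappa/4\ \le\ \tau\ \le\ 39\,k^2\kappa .$$
*In particular, $P$ is geometrically ergodic if and only if $\kappa<\infty$.*

**Proof.** Given $X$, the vector $T$ is a translate of $Z$. Hence $\mathbf E\,\mathrm{Var}(\psi(T)\mid X)\le4\mathbf E|\nabla\psi(T)|^2$, and (2.2) gives $\kappa\le4\tau$.

For the other inequality, fix a bounded $g$. Multiplying Lemma 1 by $e^{-\sigma(t)}$ and integrating gives
$$\int\big(\phi(t+s)-\phi(t)\big)^2q(t)\,dt\ \le\ \big(e^{\sigma(s)}-1\big)\mathcal E(g),\qquad s\ge0 .$$
Let $S$ have independent gamma coordinates with shape 3 and rate $r=3k$. Then $\mathbf Ee^{\sigma(S)}=(1-1/r)^{-r}\le27/8$. Writing $\Delta(t)=\mathbf E(\phi(t+S)-\phi(t))^2$, we obtain $\int\Delta\,q\le\frac{19}8\mathcal E(g)$.

The function $\psi(t)=\mathbf E\phi(t+S)$ is bounded and Lipschitz, and $(\psi-\phi)^2\le\Delta$. The variables $r-2/S_i$ are independent, with mean 0 and variance $r^2$. Differentiating the gamma density gives
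$$\partial_i\psi(t)=\mathbf E\big[(\phi(t+S)-\phi(t))(r-2/S_i)\big].$$
By Bessel's inequality, $|\nabla\psi|^2\le r^2\Delta$. Therefore
$$\mathrm{Var}\,\phi(T)\le(1+r\sqrt\kappa)^2\int\Delta\,q\ \le\ 38\,k^2\kappa\,\mathcal E(g),$$
and (2.3) completes the proof. ∎

**Corollary 4.** *For arbitrary measurable factors, geometric ergodicity implies (1.1).*

**Proof.** If $\kappa<\infty$, then $\mathbf Ee^{\theta T_i}=\mathbf E[f_i(X)^{-\theta}]/(1-\theta)$ is finite for all small $|\theta|$. ∎

**Example 3.1.** The converse needs some regularity. Take $d=k=1$ and $f_0$ constant. Let $f_1=e^{-j^2}$ on $I_j$, where $I_1,I_2,\dots$ are disjoint intervals of lengths $e^{j^2/2}$, and let $f_1=0$ elsewhere. Then (1.1) holds for $\epsilon<\frac12$. From any point of $\bigcup_{l\ge j}I_l$, the probability of leaving this set is at most $\sum_{l<j}e^{(l^2-j^2)/2}$. This tends to zero as $j\to\infty$, so $\tau=\infty$. ∎

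## 4. Geometric ergodicity for tame factors.

Example 3.1 uses infinitely many separate traps. We now show that a density given by a finite formula cannot behave in this way.

Call a set or function *definable* if it is definable in the structure $\mathbf R_{\mathrm{an,exp}}$. This means that it (or its graph) is described by a finite formula involving real constants, $+$, $\times$, $<$, $\exp$, analytic functions restricted to compact boxes, logical connectives, and quantifiers over the reals. Logarithms, real powers, maxima, determinants and indicators of polyhedra are all definable.

This structure is o-minimal (van den Dries, Macintyre and Marker, 1994). We use the following consequences, for which see van den Dries and Miller (1996).

**(O1)** A definable subset of $\mathbf R$ is a finite union of points and intervals.

**(O2)** Given a definable family of non-empty sets $B_r$, there is a definable function $\gamma$ with $\gamma(r)\in B_r$.

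**(O3)** A definable function $F:(r_0,\infty)\to\mathbf R$ is eventually $C^1$, with monotone derivative. Hence $F'(r)$ and $F(r)/r$ have a common limit in $[-\infty,\infty]$ as $r\to\infty$.

A measurable function $f$ with values in $[0,\infty]$ is *tame* if $C^{-1}w\le f\le Cw$ for some definable $w$ and some constant $C$. Sums, products and fixed real powers of tame functions are tame, as are their compositions with definable maps. The next lemma is proved in the appendix.

**Lemma 5.** *If $f(t,x)$ is tame on $\mathbf R^m\times\mathbf R^d$, then $\int f(t,x)\,dx$ is tame on $\mathbf R^m$.*

Thus the gamma function on $(0,\infty)$, the normal distribution function, and the marginal likelihoods of closed-form latent variable models are all tame.

Our substitute for a drift condition says that, far from the origin, a shift of bounded length increases $q$ by a large factor. The same shift works throughout a large cube, and its length does not depend on the size of the cube. The method of proving a uniform inequality by testing it along definable curves is familiar from Kurdyka (1998).

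**Proposition 6.** *Suppose that the factors are definable and satisfy (1.1). For each $A>1$ there is $\ell<\infty$ with the following property. For every $R\in\mathbf N$, and every $t$ outside a bounded set depending on $R$, there is $h\in[-\ell,\ell]^k$ such that*
$$q(z+h)\ge A\,q(z)\qquad\text{for all } z\in t+[0,R]^k .$$

**Proof.** By Lemma 5 there is a definable $w$ with $C^{-1}w\le q\le Cw$. By (1.1) and Hölder's inequality, $\mathbf Ee^{\delta|T|}<\infty$ for some $\delta>0$. By (2.1), $q(t)\le e^k\,\mathbf P(T\in t+[0,1]^k)$. Hence
$$w(t)\le C'e^{-\delta|t|}. \tag{4.1}$$
Put $A'=AC^2e^{2k}$, $m=(2/\delta)\log A'$ and $\ell=2m+1$. Given $R$, let $N=\{0,1,\dots,R\}^k$. Let $B$ be the set of $t$ for which there is no $h$ with $|h|\le2m$ and
$$w(t+u+h)\ge A'\,w(t+u)\qquad\text{for all }u\in N. \tag{4.2}$$
Since $N$ is finite, $B$ is definable. We claim that $B$ is bounded.

If not, (O1) and (O2) give a definable curve $\gamma(r)\in B$ with $|\gamma(r)|=r$ for all large $r$. By (O3), $\gamma'(r)$ tends to a unit vector. So $h=\gamma(r-m)-\gamma(r)$ satisfies $|h|\le2m$ for large $r$.

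Fix $u\in N$. By (O1), $w(\gamma(r)+u)$ is eventually zero or eventually positive. In the first case the inequality in (4.2) holds trivially at $t=\gamma(r)$. In the second, put $F(r)=\log w(\gamma(r)+u)$. By (4.1) and (O3), $\lim F'\le-\delta$. Thus for large $r$,
$$F(r-m)-F(r)\ge\delta m/2=\log A',$$
which is again the inequality in (4.2). As $N$ is finite, $\gamma(r)\notin B$ for large $r$. This contradiction proves the claim.

Now take $t\notin B$, with $h$ as in (4.2). Given $z\in t+[0,R]^k$, choose $u\in N$ with $z\le t+u\le z+1$. Using (2.1) twice,
$$q(z)\le e^kq(t+u)\le\frac{e^kC^2}{A'}\,q(t+u+h)\le\frac1A\,q(z+h+1).$$
The shift $h+1$ therefore has the required property. ∎

We can now prove the main result.

**Theorem 7.** *Let $f_0,\dots,f_k$ be tame. Then the product slice sampler is geometrically ergodic if and only if (1.1) holds.*

**Proof.** Necessity is Corollary 4. For sufficiency, Proposition 2 allows us to assume that the factors are definable, since (1.1) is also unaffected by the replacement.

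Apply Proposition 6 with $A=4\cdot3^k$, and then choose an integer $R\ge\ell$. Partition $\mathbf R^k$ into a grid of cubes of side $R$. All but finitely many cubes $K$ have a shift $h_K\in[-\ell,\ell]^k$ with $q(z+h_K)\ge Aq(z)$ on $K$. Let $B$ be the union of the remaining cubes. Fix $t^*$ with $Q(t^*)>0$ and $t\le t^*$ for all $t\in B$.

Let $g$ be bounded. After subtracting a constant from $g$, we may assume that $\phi(t^*)=0$. By Lemma 1, $Q\phi^2\le V(t^*)$ on $B$. Since $V$ is non-decreasing, (2.3) gives $e^{-\sigma(t^*)}V(t^*)\le\mathcal E(g)$. Hence
$$\int_B\phi^2q\le C_1\mathcal E(g), \tag{4.3}$$
where $C_1$ does not depend on $g$.

Next let $z$ lie in one of the other cubes $K$, and write $z'=z+h_K$. Both $z$ and $z'$ lie below $z+\ell$, and $q(z)\le q(z')$. Two applications of Lemma 1 give
$$q(z)\big(\phi(z)-\phi(z')\big)^2\le2\big(e^{-\sigma(z)}+e^{-\sigma(z')}\big)V(z+\ell)\le4e^{k\ell}e^{-\sigma(z)}V(z+\ell).$$
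Consequently
$$q(z)\phi(z)^2\ \le\ 8e^{k\ell}e^{-\sigma(z)}V(z+\ell)+\frac2A\,q(z')\phi(z')^2 .$$
Integrate over $K$ and sum over the cubes. Because $\ell\le R$, each point lies in at most $3^k$ of the shifted cubes $K+h_K$. Together with (4.3), this yields
$$\int\phi^2q\ \le\ \big(C_1+8e^{2k\ell}\big)\mathcal E(g)+\frac12\int\phi^2q .$$
The integral is finite because $g$ is bounded. By (2.3), $\tau\le1+2C_1+16e^{2k\ell}<\infty$. ∎

**Remark.** By Hölder's inequality, (1.1) says that $\int f_0f_1^{\theta_1}\cdots f_k^{\theta_k}<\infty$ for all $\theta$ near $(1,\dots,1)$. For a posterior with one factor per observation, the sampler is thus geometrically ergodic exactly when the posterior stays proper under small reweightings of the data.

**Corollary 8.** *Let the factors be tame.*

*(a) $P$ is geometrically ergodic if and only if, for each $i\ge1$, so is the sampler which slices $f_i$ alone and absorbs the other factors into $f_0$.*

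*(b) If $f_0,\dots,f_k$ are bounded and $\mathbf E|X|^\delta<\infty$ for some $\delta>0$, then $P$ is geometrically ergodic.*

*(c) If $f_0,\dots,f_k$ are semialgebraic, then $P$ is geometrically ergodic.*

**Proof.** Part (a) is immediate from Theorem 7.

For (b), boundedness gives $f_i^{\epsilon}\le C$ and $f_i^{-\epsilon}\le C\pi^{-\epsilon}$. By Hölder's inequality,
$$\int\pi^{1-\epsilon}\le\big(\mathbf E(1+|X|)^\delta\big)^{1-\epsilon}\Big(\int(1+|x|)^{-\delta(1-\epsilon)/\epsilon}dx\Big)^{\epsilon},$$
which is finite for small $\epsilon$.

For (c), $G(y)=\nu_\pi(f_i>y)$ is the volume of the semialgebraic set $\{(x,s);\ 0<s<\pi(x),\ f_i(x)>y\}$. By Comte, Lion and Rolin (2000), it is a polynomial in globally subanalytic functions of $y$ and their logarithms. Such functions have convergent Puiseux expansions at infinity. So either $G$ is eventually zero, or $G(y)\sim cy^{-a}(\log y)^b$ with $b$ a non-negative integer. Since $G(y)\to0$, we must have $a>0$. The same argument applies to $1/f_i$, and (1.1) follows. ∎

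**Example 4.1.** Consider linear regression with Student errors on rational degrees of freedom, unknown scale $s$, and prior density $1/s$. Use one factor per observation. By Corollary 8(c), the sampler is geometrically ergodic for every data set for which the posterior is proper. ∎

**Example 4.2.** Let $y_1,\dots,y_n>0$, not all equal, be modelled as gamma with shape $\alpha$ and rate $\beta$, under a flat prior. First let $f_i$ be the likelihood of $y_i$. For $\theta_i>0$, let $N=\sum\theta_i$, and let $G<A$ be the $\theta$-weighted geometric and arithmetic means of the data. Then
$$\int_0^\infty\prod_if_i^{\theta_i}\,d\beta=\frac{\Gamma(N\alpha+1)\,G^{N(\alpha-1)}}{\Gamma(\alpha)^N(NA)^{N\alpha+1}} .$$
This is bounded as $\alpha\to0$, and is of order $\alpha^{(N+1)/2}(G/A)^{N\alpha}$ as $\alpha\to\infty$. So this sampler is geometrically ergodic.

The same formula, with all $\theta_i=1$, shows that $\mathbf E\,\Gamma(\alpha)^\epsilon=\infty$ for every $\epsilon>0$. So no factorisation which gives $\Gamma(\alpha)^{-n}$ its own auxiliary variable is geometrically ergodic. ∎

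## 5. Quantitative bounds for log-concave factors.

In this section $f_0,\dots,f_k$ are log-concave, but need not be tame. We replace $\mathcal X$ by its interior, so that each $U_i$, and $W=-\log\pi$, is a finite convex function on an open convex set. Let $X$ and $\tilde X$ be independent with law $\nu_\pi$, and put
$$\rho(x,y)=\sum_{i=1}^k|U_i(x)-U_i(y)|,\qquad H=\mathbf E\,\rho(X,\tilde X).$$

We first show that $H$ is essentially determined by linear functions. For $y\in\mathcal X$, convexity gives $\pi((1-\epsilon)x+\epsilon y)\ge\pi(x)e^{\epsilon(W(x)-W(y))}$. Integrating over $x$ gives $\mathbf Ee^{\epsilon(W(X)-W(y))}\le(1-\epsilon)^{-d}$. Letting $\epsilon\to0$, we recover the known bound
$$\mathbf EW(X)-W(y)\le d. \tag{5.1}$$

Let $\bar x=\mathbf EX$, and let $\beta_i$ be a subgradient of $U_i$ at $\bar x$. The remainders $U_i(x)-U_i(\bar x)-\beta_i\cdot(x-\bar x)$, $0\le i\le k$, are non-negative. By (5.1) their means sum to at most $d$. Hence, whenever $X$ and $X'$ both have law $\nu_\pi$,
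$$\Big|\,\mathbf E\rho(X,X')-\sum_{i=1}^k\mathbf E|\beta_i\cdot(X-X')|\,\Big|\le2d. \tag{5.2}$$
In particular $H<\infty$.

For the upper bound on $\tau$ we reduce to one dimension, following the method of Kannan, Lovász and Simonovits (1995).

**Lemma 9.** *Let $d=1$. If $\nu_\pi(A)=a$, then $\min(a,1-a)\le25(H+4)\,\mathcal E(\mathbf 1_A)$.*

**Proof.** Let $F$ be the distribution function of $X$, let $m$ be its median, and put $\lambda=\pi/\min(F,1-F)$. Since $F$ and $1-F$ are log-concave,
$$\lambda\ge2\pi(m),\qquad \pi\le2\pi(m)\max(F,1-F).$$
The second inequality gives $\mathbf E|X-\tilde X|=2\int F(1-F)\,dx\ge1/(4\pi(m))$. Let $\xi(x)=\int_m^x\lambda$. Then $\xi(X)$ has density $\frac12e^{-|\xi|}$, so $\mathbf E|\xi(X)-\xi(\tilde X)|=3/2$.

Take subgradients $b_i$ of $U_i$ at $m$, and put $R_i(x)=U_i(x)-b_ix$. By convexity, every subgradient of $W$ at a point lies between the values of $-\pi/F$ and $\pi/(1-F)$ there. All the $R_i'(x)$ have the sign of $x-m$, or vanish. So almost everywhere
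$$\sum_{i=0}^k|R_i'|=\Big|W'-\sum_{i=0}^kb_i\Big|\le\lambda+2\pi(m)\le2\lambda .$$
It follows that $\sum_{i\ge1}|b_i|\,\mathbf E|X-\tilde X|\le H+3$. Hence $\sum_{i\ge1}|b_i|\le4\pi(m)(H+3)\le2(H+3)\lambda$, and so
$$\rho(x,y)\le2(H+4)\,|\xi(x)-\xi(y)| .$$

Let $h=P\mathbf 1_A$ and $\delta=|h-\mathbf 1_A|$, so that $\mathbf E\delta=2\mathcal E(\mathbf 1_A)$. The laws of $U(x)+Z$ and $U(y)+Z$ are within $\rho(x,y)$ in total variation. Thus $h$ is $2(H+4)$-Lipschitz as a function of $\xi$. Put $\psi=3h^2-2h^3$. Then
$$|\psi-\mathbf 1_A|=3\delta^2-2\delta^3\le\tfrac98\delta,\qquad |d\psi/d\xi|\le12(H+4)h(1-h)\le12(H+4)\delta .$$
For the density $\frac12e^{-|\xi|}$, Fubini's theorem gives $\mathbf E|\psi-\psi(m)|\le\mathbf E|d\psi/d\xi|$. Therefore
$$\min(a,1-a)\le\mathbf E|\mathbf 1_A-\psi(m)|\le\big(\tfrac94+24(H+4)\big)\mathcal E(\mathbf 1_A),$$
which implies the result. ∎

**Proposition 10.** *In every dimension, $\tau\le1250(H+4)^2$.*

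**Proof.** It suffices to extend Lemma 9 to $d\ge2$. Indeed, if $\min(a,1-a)\le C\,\mathcal E(\mathbf 1_A)$ for all $A$, then Cheeger's inequality (Lawler and Sokal, 1988) gives $\tau\le2C^2$.

We use Theorem 1.2 of Klartag (2017). Let $u$ be an integrable function on an open convex set, with $\int u=0$ and $\int|u(x)||x|\,dx<\infty$. Then Lebesgue measure on that set disintegrates, over a partition into points and line segments $I$, into log-concave measures $\mu_I$ with $\int u\,d\mu_I=0$.

Take $u=(\mathbf 1_A-a)\pi$, where $0<a<1$. As $u$ never vanishes on $\mathcal X$, the single points carry no mass. So $\nu_\pi=\int\nu_I\,\eta(dI)$ for a probability measure $\eta$, where the probability measures $\nu_I\propto\pi\mu_I$ satisfy $\nu_I(A)=a$.

Absorbing the density of $\mu_I$ into $f_0$ gives a one-dimensional sampler for $\nu_I$, again with log-concave factors. Write $\mathcal E_I$ and $H_I$ for its quantities. Further conditioning reduces expected variance, so $\mathcal E\ge\int\mathcal E_I\,d\eta$. The mean absolute difference $2\int F(1-F)$ of a real random variable is concave in its distribution function $F$, so $\int H_I\,d\eta\le H$. By Lemma 9 and Jensen's inequality,
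$$\mathcal E(\mathbf 1_A)\ge\int\frac{\min(a,1-a)}{25(H_I+4)}\,\eta(dI)\ge\frac{\min(a,1-a)}{25(H+4)} ,$$
as required. ∎

For the lower bound, let $X$ and $X'$ be consecutive states of the stationary chain. They are independent and identically distributed given the intervening $T$. The next lemma limits the total movement of the log-factors in one step, however many factors there are.

**Lemma 11.** $\mathbf E\rho(X,X')\le2d$.

**Proof.** Let $M$ be the coordinatewise maximum of $U(x)$ and $U(x')$. The density of $(X,X')$ is
$$p(x,x')=f_0(x)f_0(x')\,e^{-\sigma(M)}\,\mathbf E\big[1/Q(M+Z)\big].$$
For $0<\epsilon<\frac12$, put $y=(1-\epsilon)x+\epsilon x'$ and $y'=\epsilon x+(1-\epsilon)x'$. By convexity, $f_0(y)f_0(y')\ge f_0(x)f_0(x')$ and
$$\max\big(U_i(y),U_i(y')\big)\le M_i-\epsilon|U_i(x)-U_i(x')| .$$
Since $Q$ is non-decreasing, $p(y,y')\ge e^{\epsilon\rho(x,x')}p(x,x')$. The map $(x,x')\mapsto(y,y')$ has Jacobian $(1-2\epsilon)^d$. Hence $\mathbf Ee^{\epsilon\rho(X,X')}\le(1-2\epsilon)^{-d}$, and we let $\epsilon\to0$. ∎

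**Lemma 12.** *For every linear function $g$, we have $\mathcal E(g)\le24\big(\mathbf E|g(X)-g(X')|\big)^2$.*

**Proof.** Assume $g\ne0$, and put $S=g(X)$ and $S'=g(X')$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $(S,T)$ has a log-concave density $r$. Given $(S,T,S')$, draw $Y$ uniformly from $(0,r(S,T))$. Given $(T,Y,S')$, the variable $S$ is then uniform on the interval $\{s;\ r(s,T)\ge Y\}$. Call its length $\Lambda$. It follows that $\mathbf E|S-S'|\ge\mathbf E\Lambda/4$.

Let $\Delta$ be the distance from $S$ to the right end of this interval. Then
$$\mathbf P(\Delta>h)=\iint\min\big(r(s,t),r(s+h,t)\big)\,ds\,dt ,$$
which is log-concave in $h$, again by Prékopa's theorem. A non-negative variable with log-concave survival function satisfies $\mathbf E\Delta^2\le2(\mathbf E\Delta)^2$ (Barlow and Proschan, 1965). As $\Delta$ is uniform on $(0,\Lambda)$, this says that $\mathbf E\Lambda^2\le\frac32(\mathbf E\Lambda)^2$.

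Finally, condition on $T$. Let the conditional density of $S$ have supremum $b$, and let $\Lambda(y)$ be the length of its level set at height $y$. Then $\int_0^b\Lambda(y)\,dy=1$, so Jensen's inequality gives $\mathbf E(\Lambda^2\mid T)=\int_0^b\Lambda(y)^3dy\ge b^{-2}$. A log-concave density with supremum $b$ has variance at most $b^{-2}$ (Bobkov and Chistyakov, 2015). Hence
$$\mathcal E(g)\le\mathbf E\Lambda^2\le\tfrac32(\mathbf E\Lambda)^2\le24(\mathbf E|S-S'|)^2 ,$$
as claimed. ∎

**Theorem 13.** *Every product slice sampler with log-concave $f_0,\dots,f_k$ is geometrically ergodic, and*
$$\Big(\frac H{30\min(k,d)}\Big)^2\ \le\ \tau\ \le\ 1250\,(H+4)^2 .$$

**Proof.** The upper bound is Proposition 10, and $H<\infty$ by (5.2).

Taking $\psi(t)=t_i$ in (2.2) gives $\tau\ge1+\mathrm{Var}\,U_i(X)$. Hence $H\le k\sqrt{2\tau}$.

By Lemma 12,
$$\mathbf E|\beta_i\cdot(X-\tilde X)|\le\big(2\,\mathrm{Var}(\beta_i\cdot X)\big)^{1/2}\le7\sqrt\tau\ \mathbf E|\beta_i\cdot(X-X')| .$$
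By Lemma 11 and (5.2), $\sum_{i\ge1}\mathbf E|\beta_i\cdot(X-X')|\le4d$. Applying (5.2) to the pair $(X,\tilde X)$ now gives $H\le2d+28d\sqrt\tau\le30d\sqrt\tau$. ∎

**Remark.** Both bounds are attained up to universal constants. On $(0,1)$ take $f_0=1$, $f_1=e^{Mx}$ and $f_2=e^{-Mx}$, with $M\ge1$. Then $H=2M/3$, and $\tau$ is of order $M^2$. Adding constant factors, and independent coordinates which only enter $f_0$, changes neither $H$ nor $\tau$. So the upper bound is sharp however large $k$ and $d$ are. Taking $n$ independent copies instead leaves $\tau$ unchanged, and multiplies both $H$ and $\min(k,d)$ by $n$. So the lower bound is sharp too.

**Example 5.1.** Let $f_0$ be constant and $f_i(x)=e^{-(x-y_i)^2/2}$ for $1\le i\le n$, as in Neal (2003). Then $X\sim N(\bar y,1/n)$ and $\beta_i=\bar y-y_i$. By (5.2) and Theorem 13, for every data set $\tau$ lies between two universal multiples of
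$$1+\frac1n\Big(\sum_{i=1}^n|y_i-\bar y|\Big)^2 .$$
For typical data this is of order $n$, as Neal predicted. The same argument applies to any log-concave model of fixed dimension with one factor per observation. If the eigenvalues of the posterior covariance are of order $1/n$, and $\sum|\beta_i|$ is of order $n$, then $H$ is of order $\sqrt n$ and $\tau$ is of order $n$. ∎

Finally we give a total variation bound from an arbitrary starting point.

**Corollary 14.** *Let $x\in\mathcal X$ and $D=\mathbf E\rho(x,X)$. For $0<\lambda\le1$ and $n\ge1$,*
$$\|P^n(x,\cdot)-\nu_\pi\|\ \le\ 4\lambda D+\Big(\frac{\sup\pi}{\lambda^d\,\pi(x)}\Big)^{1/2}\exp\Big(-\frac{n-1}{1250(H+4)^2}\Big).$$

**Proof.** The first auxiliary vector $U(x)+Z$ has density $f_0(x)/(\pi(x)Q(t))$ relative to $q$, on $\{t\ge U(x)\}$. Substitute $x+\lambda(y-x)$, $y\in\mathcal X$, in the integral defining $Q$. By convexity, and since $(\pi(y)/\pi(x))^\lambda\ge\pi(y)/\sup\pi$,
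$$Q(U(x)+Z)\ge\frac{\lambda^df_0(x)}{\sup\pi}\,\Theta,\qquad \Theta=\int\pi(y)e^{-\lambda\rho(x,y)}\mathbf 1\{\lambda(U(y)-U(x))\le Z\}\,dy .$$
Here $\Theta\le1$ and $\mathbf E\Theta\ge\mathbf Ee^{-2\lambda\rho(x,X)}\ge1-2\lambda D$. So $\mathbf P(\Theta<\frac12)\le4\lambda D$.

The part of the law of $X_1$ arising from $\{\Theta\ge\frac12\}$ has density at most $M=2\sup\pi/(\lambda^d\pi(x))$ relative to $\nu_\pi$. After $n-1$ further steps it contributes at most $\frac12\sqrt M(1-1/\tau)^{n-1}$ to the distance. Now apply Theorem 13. ∎

For instance, at $x=\bar x$ the argument for (5.2) gives $D\le H+3d$, while (5.1) and Jensen's inequality give $\sup\pi\le e^d\pi(\bar x)$. So accuracy $\epsilon\le\frac12$ is reached after $O\big((H+4)^2\,d\log((H+d)/\epsilon)\big)$ iterations.

## 6. Discussion and conclusions.

Roberts and Rosenthal (1999) asked about the combined effect of several auxiliary variables, and the answer has two parts. For closed-form models, geometric ergodicity is decided one factor at a time, by the moment condition (1.1). For log-concave models, the fluctuations of the log-factors add up. The relaxation time is then of order $(1+H)^2$ whenever either $k$ or $d$ is bounded.

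Theorem 7 gives no explicit rate, because its proof uses compactness. The constants in Section 5 are explicit, but we have not tried to make them small. All our results assume exact sampling from the slice. When that step is replaced by a Markov transition, its cost must be assessed separately, for example by comparison arguments like those of Power *et al.* (2024).

## Appendix

Here we prove Lemma 5. For subanalytic integrands it follows from the more precise results of Comte, Lion and Rolin (2000). To allow exponentials, we adapt the asymptotic integration argument of Rosenlicht (1983) to functions with parameters.

Besides cell decomposition, we use two facts from van den Dries, Macintyre and Marker (1994, Sections 3 and 4); for the second, see also van den Dries (1997). Below, $\mathbf R_{\mathrm{an}}$ is the structure without $\exp$. In an ordered field, $a\preceq b$ means that $|a|\le n|b|$ for some $n\in\mathbf N$. We write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. The $\asymp$-classes of non-zero elements form the *value group*.

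**(F1)** Every definable function is given piecewise by finitely many terms, built from ring operations, restricted analytic functions, $\exp$ and $\log$.

**(F2)** Let $M\subseteq K_0$ be models of the theory of $\mathbf R_{\mathrm{an}}$, with $K_0$ the definable closure of $M$ and $N$ further elements. Then the value group of $K_0$, modulo that of $M$, has dimension at most $N$ over $\mathbf Q$.

**Proof of Lemma 5.** We may assume that $f$ is definable and, by Fubini's theorem and induction, that $d=1$. The set of $t$ for which $f(t,\cdot)=\infty$ on an interval is definable, and the integral is infinite there. For other $t$, the function $f(t,\cdot)$ is infinite at only finitely many points. So we may also assume that $f$ is finite.

*Step 1: reduction to a local statement.* We claim that there are a constant $C$ and finitely many definable functions $G$ with the following property. For every $t$, and all but finitely many $x$ with $f(t,x)>0$, one of these functions satisfies
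$$C^{-1}f(t,x)\le\partial_xG(t,x)\le Cf(t,x). \tag{A.1}$$
Granting this, decompose $\{f>0\}$ into cells so that, on each cell whose fibres over $t$ are intervals, a single $G$ satisfies (A.1). The sum of the increments of these functions over the fibres is a definable function of $t$, possibly infinite. It is within a factor $C$ of the integral, which proves the lemma.

Suppose that the claim is false. By the compactness theorem, some elementary extension of $\mathbf R_{\mathrm{an,exp}}$ contains a point $(t,x)$ such that $f(t,x)>0$, $x$ lies outside the definable closure $M$ of $t$, and (A.1) fails for every $G$ and every real $C$.

Let $K$ be the field of all values $G(t,x)$ with $G$ definable. By o-minimality, any $M$-definable property of $x$ holds on an open interval around $x$ with endpoints in $M\cup\{\pm\infty\}$. Hence
$$D\big(G(t,x)\big)=\partial_xG(t,x)\big/f(t,x)$$
is a well-defined derivation on $K$, which vanishes on $M$. By the choice of $(t,x)$,
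$$\text{no }a\in K\text{ satisfies }Da\asymp1. \tag{A.2}$$

*Step 2: a comparison principle.* Call $a\in K$ *flat* if $a-c\preceq1$ for some $c\in M$. Then
$$\text{if }b\text{ is flat and }Da\preceq Db,\text{ then }a\text{ is flat.} \tag{A.3}$$
To see this, regard $a$ and $b$ as functions of the last variable. For some $n\in\mathbf N$ and $c\in M$, there is an interval as above on which both are $C^1$, $b$ is monotone, $|b-c|\le n$ and $|a'|\le n|b'|$. Take $x_0\in M$ in this interval. The mean value theorem gives $|a(x)-a(x_0)|\le n|b(x)-b(x_0)|\le2n^2$, and $a(x_0)\in M$.

*Step 3: a subfield of finite rank.* By (F1), $f(t,x)$ is the value of a term. Let $z_1,\dots,z_N$ consist of $x$ and the values of all its subterms. Let $K_0\subseteq K$ be the $\mathbf R_{\mathrm{an}}$-definable closure of $M\cup\{z_1,\dots,z_N\}$. We check that $K_0$ is closed under $D$.

Suppose that $z$ is $\mathbf R_{\mathrm{an}}$-definable over $M$ from elements $y_j\in K_0$ with $Dy_j\in K_0$. After discarding some of the $y_j$, we may assume that they are independent over $M$ in the sense of $\mathbf R_{\mathrm{an}}$. Then $z=g(y)$, where $g$ is $\mathbf R_{\mathrm{an}}$-definable over $M$ and is $C^1$ near $y$. So $Dz=\sum_j\partial_jg(y)Dy_j\in K_0$.

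We also have $Dx=1/f(t,x)\in K_0$, $De^y=e^yDy$ and $D\log y=Dy/y$. Induction on subterms therefore gives $Dz_j\in K_0$ for all $j$. The previous paragraph then gives $DK_0\subseteq K_0$.

*Step 4: the contradiction.* Call a non-zero $a\in K_0$ *steep* if $\log|a|$ is not flat. Equivalently, $a\asymp c$ for no $c\in M$. Write $a^\dagger=Da/a=D\log|a|$. By (A.3), $a^\dagger\ne0$ when $a$ is steep.

Every non-zero element of $K_0$ of the form $Db$, with $b\in K$, is steep. Otherwise $D(b/c)\asymp1$ for some $c\in M$, contrary to (A.2). In particular $Dx$ is steep, so steep elements exist.

Suppose that $a_1,\dots,a_n$ are steep and $a_1^\dagger\succ\dots\succ a_n^\dagger$. Any non-trivial rational combination $b$ of the $\log|a_j|$ has $Db\asymp a_j^\dagger$ for some $j$. By (A.3), $b$ is not flat. So the classes of the $a_j$ are linearly independent modulo the value group of $M$, and $n\le N$ by (F2). Consequently there is a steep $a$ for which $a^\dagger$ is $\preceq$-minimal.

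Put $b=a^\dagger$, which is steep since $b=D\log|a|$. Put $c=b^\dagger$. By minimality $b/c\preceq1$, so $b/c$ is flat. As $\log|a|$ is not flat, (A.3) forces $D(b/c)\prec b$. But $Db=bc$, so
$$D(b/c)=b\,\big(1+D(1/c)\big).$$
Hence $1+D(1/c)\prec1$, and so $D(1/c)\asymp1$. This contradicts (A.2), and the claim is proved. ∎
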